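# A Servant of No Master: Fixed priorities under nearly common priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Critch and Russell showed that an agent serving two principals Pareto-optimally must reweight them according to how well their priors predict its observations. With a common prior the weights never move, and Harsanyi's fixed-weight rule is recovered. We ask whether fixed weights remain adequate when the priors are nearly equal.

Suppose the priors agree within a factor $e^{\varepsilon}$ on every complete trajectory, the utilities agree within $\tau$, and the horizon is $n$. We show that the worst-case loss from fixing the weights has order $\min\{1,\varepsilon(\varepsilon+\tau)\sqrt n\}$. Our main result is that once $\varepsilon(\varepsilon+\tau)\sqrt n$ is large, *every* continuous map from weights to payoffs occurs approximately in some decision problem. For example, each principal may be harmed by receiving more weight. We also show that a smooth reweighting rule escapes this failure if and only if it agrees with Bayes' rule to first order.

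## 1 Introduction

People who agree to share a decision-making machine may hold very similar beliefs, but they will seldom hold identical ones. *May the machine treat a very small disagreement as no reason to change its priorities?*

Suppose Alice and Bob assign weights $r$ and $1-r$ to their interests. Critch and Russell (2017) give their agent two instructions. It should evaluate each principal's prospects using that principal's own model. It should also multiply each weight by the likelihood that the corresponding model assigns to the observations.

Now suppose no sequence of events, however long, can favor either model by more than a factor $e^\varepsilon$. Then the second instruction never moves the normalized weights by more than $\varepsilon/4$, and it seems safe to omit.

Theorem 7 determines when it is safe. The omission costs little if the horizon is much shorter than $\varepsilon^{-2}$. At much longer horizons, it can destroy every relationship between the weights and the principals' payoffs. This happens even when Alice and Bob have the *same utility function*, in which case the threshold is $\varepsilon^{-4}$. Theorem 9 shows that an agent making 99% of the prescribed shift can fail just as badly as one making none.

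### 1.1 Related work

**Shared agents.** The closest result is Proposition 1 of Critch and Russell (2017). In their one-step example, the principals assign probabilities 90% and 10% to an event. Every fixed weighting leaves someone with expected utility at most 20, although both could have 27. The framework is developed further by Desai, Critch and Russell (2018). Corollary 8 below obtains essentially the largest possible gap from an arbitrarily small disagreement.

**Social choice theory.** Harsanyi's (1955) aggregation theorem is known to conflict with heterogeneous beliefs (Hylland and Zeckhauser, 1979; Mongin, 1995). One response is to weaken the Pareto condition (Gilboa, Samet and Schmeidler, 2004; Pivato and Tchouante, 2024). It is also classical that averaging beliefs with fixed weights does not commute with conditioning (Raiffa, 1968). Our concern is the size and range of the resulting failures.

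**Time-inconsistent planning.** A fixed-weight agent that anticipates its own choices is *sophisticated* in the sense of Strotz (1955) and O'Donoghue and Rabin (1999). The latter show that such agents can unravel toward taking a reward too early, and we borrow that mechanism. Kleinberg, Oren and Raghavan (2016) show that sophisticated present-biased agents can collect an exponentially small fraction of the optimal reward, and can respond non-monotonically to their bias and to rewards. Gravin et al. (2016) study a present bias drawn afresh each day.

In those models, a new distortion is applied at every step. Here a single small bound covers all the disagreement over the agent's lifetime. We also prescribe the outcomes for a whole interval of weights in one problem. This type of conclusion is modeled on the Sonnenschein–Mantel–Debreu theorem (Debreu, 1974).

**Techniques.** The upper bound uses the martingale variation estimate familiar from Aumann and Maschler (1995). The construction uses a menu of tangents to a parabola, as in the quadratic scoring rule (Savage, 1971).

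## 2 Notation

Superscripts $1$ and $2$ on utilities, probabilities and vector coordinates refer to Alice and Bob. For $x\in\mathbb R^2$, we write $\|x\|$ for the maximum norm and call
$$\langle x\rangle_r=rx^1+(1-r)x^2$$
the *worth* of $x$ at weight $r$. Put $\mathbf 1=(1,1)$ and $v_\sigma=(1-\sigma,-\sigma)$, so that $\langle v_\sigma\rangle_r=r-\sigma$.

If two distributions $p,q$ agree pointwise within a factor $e^x$, then $|p-q|\le\tanh(x/2)(p+q)$. Their total variation distance therefore satisfies
$$\mathrm{TV}(p,q)\le x/2.\tag{1}$$

## 3 Formalism

### 3.1 Principals who nearly agree

As in Critch and Russell (2017), principal $j$ describes the agent's task by a finite POMDP $D^j$ with horizon $n$. We take the two POMDPs to have the same states, actions and observations. The utility $U^j\in[0,1]$ is a function of the states $(s_1,\dots,s_{n+1})$. A policy $\pi$ maps each history $h_i=(o_{\le i},a_{<i})$ to a distribution on actions. Its *payoff* is
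$$u(\pi)=\big(\mathbb E^1[U^1;\pi],\ \mathbb E^2[U^2;\pi]\big).$$
Its *regret* at weight $r$ is $\max_{\pi^*}\langle u(\pi^*)-u(\pi)\rangle_r$. No other policy improves both principals' payoffs by more than the regret.

**Definition (Close pairs).** Let $0<\varepsilon\le1$ and $0\le\tau\le1$. The pair $(D^1,D^2)$ is *$(\varepsilon,\tau)$-close* if $|U^1-U^2|\le\tau$ everywhere and
$$e^{-\varepsilon}\,\mathbb P^2(\omega;\pi)\le\mathbb P^1(\omega;\pi)\le e^{\varepsilon}\,\mathbb P^2(\omega;\pi)$$
for every policy $\pi$ and every complete trajectory $\omega$ of states, observations and actions.

The choice $\tau=1$ leaves the utilities unrestricted. The principals agree on which histories are impossible, and we ignore those histories.

Let $Q^j_\pi(\alpha;h_i)$ be principal $j$'s conditional expected utility when the agent draws its action at $h_i$ from $\alpha$ and follows $\pi$ afterward.

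**Definition (Fixed priorities).** A policy is *$r$-fixed* if, at every history,
$$\pi_i(-\mid h_i)\in\operatorname*{argmax}_\alpha\ \langle Q_\pi(\alpha;h_i)\rangle_r.\tag{2}$$

This is the recursion of Critch and Russell's Pareto-optimal control theorem with the likelihood factors deleted. For $n=1$ it is the rule in their Proposition 1. Under a common prior it is Harsanyi's rule. We allow arbitrary tie-breaking throughout.

### 3.2 Example: a cake served too early

A cake bakes for up to $n\ge20$ steps. Its quality $y_i$ increases linearly from $y_1=0.1$ to $y_n=0.9$. At each step the oven light flashes red ($\xi_i=1$) or green ($\xi_i=-1$), independently of the past. Alice assigns red probability $1/2+5/n$, and Bob assigns it $1/2-5/n$.

The agent may serve the cake after any flash, and must serve it by step $n$. Serving at step $i$ yields
$$(y_i-0.1\,\xi_i,\ \ y_i+0.1\,\xi_i).$$
Thus the larger slice goes to whoever thought the latest flash less likely.

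**Proposition 1.** *The two priors are within total variation $\sqrt{150/n}$. Waiting until step $n$ gives each principal $0.9-1/n$, but a $\frac12$-fixed policy gives each $0.1-1/n$.*

*Proof.* With $\delta=10/n$, the relative entropy of the priors is $n\delta\log\frac{1+\delta}{1-\delta}\le3n\delta^2$. Pinsker's inequality gives the first claim.

Before flash $i+1$, each principal values serving at step $i+1$ at $y_{i+1}-1/n$. Serving at step $i$ is worth $y_i$, which is larger because $0.8/(n-1)<1/n$. By backward induction, the agent serves at step 1. ∎

This example is tuned to one weight, and its priors are close only in total variation. We will remove both limitations, after bounding how quickly such losses can accumulate.

### 3.3 Bounding the loss probabilistically

Fix a policy $\pi$ and a competitor $\pi^*$, and let $\mathbb P^j$ denote principal $j$'s distribution under $\pi^*$. Let $\mathcal F_0$ be trivial, let $\mathcal F_i$ be generated by $h_i$ for $1\le i\le n$, and let $\mathcal F_{n+1}$ be generated by the complete trajectory. Write $L_i$ for the likelihood ratio of $\mathbb P^1$ to $\mathbb P^2$ on $\mathcal F_i$.

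Let $V_i$ be the vector of conditional expected utilities from following $\pi$ starting at $h_i$. Set $V_0=u(\pi)$ and $V_{n+1}=(U^1,U^2)$. The conditional law of the past states given a history does not depend on the policy, so
$$\mathbb E^j[V^j_{i+1}\mid\mathcal F_i]=Q^j_\pi\big(\pi_i^*(-\mid h_i);h_i\big)\quad(1\le i\le n),\qquad \mathbb E^j[V_1^j]=V_0^j.\tag{3}$$

**Lemma 2 (Variation Lemma).** *For an $(\varepsilon,\tau)$-close pair, every $r$-fixed policy has regret at most $2\varepsilon(\varepsilon+\tau)\sqrt n$ at weight $r$.*

*Proof.* If $r\in\{0,1\}$, the regret is zero by dynamic programming. Otherwise put
$$\mathbb P=r\mathbb P^1+(1-r)\mathbb P^2,\qquad Z_i=rL_i+1-r,\qquad w_i=rL_i/Z_i.$$
Then $w_i$ is a $\mathbb P$-martingale starting at $r$. The logistic function is $\frac14$-Lipschitz, so $|w_i-r|\le\varepsilon/4$. Cauchy–Schwarz and orthogonality of increments give
$$\sum_{i=0}^n\mathbb E|w_{i+1}-w_i|\le\frac\varepsilon4\sqrt{n+1}.\tag{4}$$

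By (2), (3) and a change of measure,
$$\begin{aligned}\langle V_i\rangle_r&\ge\mathbb E\Big[r\frac{w_{i+1}}{w_i}V^1_{i+1}+(1-r)\frac{1-w_{i+1}}{1-w_i}V^2_{i+1}\,\Big|\,\mathcal F_i\Big]\\&=\mathbb E\big[\langle V_{i+1}\rangle_r+(w_{i+1}-w_i)X_i\mid\mathcal F_i\big],\end{aligned}\tag{5}$$
where
$$X_i=\frac{Z_i}{L_i}(V^1_{i+1}-V^2_{i+1})+\frac{Z_i(1-L_i)}{L_i}V^2_{i+1}.$$

Given any history, the principals' conditional distributions agree within a factor $e^{2\varepsilon}$. Hence $|V^1_{i+1}-V^2_{i+1}|\le\varepsilon+\tau$ by (1). Since $Z_i$ lies between $1$ and $L_i$,
$$|X_i|\le e^\varepsilon(\varepsilon+\tau)+e^\varepsilon-1\le4.5(\varepsilon+\tau).$$
Finally,
$$\langle u(\pi^*)\rangle_r=\mathbb E[w_{n+1}U^1+(1-w_{n+1})U^2]\le\mathbb E\langle V_{n+1}\rangle_r+\varepsilon\tau/4.$$
Summing (5) in expectation and applying (4) bounds the regret by $\frac14\varepsilon(\varepsilon+\tau)(4.5\sqrt{n+1}+1)$, which is at most the stated bound. ∎

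### 3.4 Decision problems that test the agent's weight

Our constructions are finite trees of choice nodes and chance nodes, with a vector of utilities at each leaf. A *$\delta$-coin* is a chance node with outcome $\xi\in\{\pm1\}$, whose mean is $\delta$ for Alice and $-\delta$ for Bob.

The *height* of a tree is the largest number of non-leaf nodes on a path. Its *discord* is the largest absolute log-likelihood ratio of a path from the root to a leaf. For $0<\delta\le1/2$, a $\delta$-coin has discord $\log\frac{1+\delta}{1-\delta}\le3\delta$.

A tree of height at most $n$ gives a pair of POMDPs with horizon $n$. The states are the nodes and are fully observed. Leaves are absorbing, and actions are duplicated as needed to obtain a common action set.

For intermediate steps we allow leaves outside $[0,1]^2$. For $K>0$, the tree $y+KT$ is obtained from $T$ by replacing each leaf $x$ with $y+Kx$. It has the same $r$-fixed policies as $T$.

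Fix $0<\eta\le1/2$. We will repeatedly use
$$r(1-\sigma)+(1-r)\sigma\ge\eta\qquad\text{for }r\in[0,1],\ \sigma\in[\eta,1-\eta].\tag{6}$$

**Definition (Walks).** Let $0<\theta\le1/2$ and let $m\ge1$ be an integer. A *$(\theta,m)$-walk* tosses $(\theta/m)$-coins until their number $t$ reaches $m^2$ or their sum $z$ reaches $\pm m$. At a position $h$ of the walk, let $\xi(h)$ be the latest outcome, with $\xi=0$ at the start, and put
$$\mu(h)=\Big(1-\frac t{m^2}\Big)\Big(1-\frac{z^2}{m^2}\Big).$$

Thus $\mu\in[0,1]$, with $\mu=1$ at the start and $\mu=0$ at every end. Because $|z|\le m$, the absolute log-likelihood ratio never exceeds $3\theta$.

**Lemma 3 (Unraveling Lemma).** *Let $\sigma\in[\eta,1-\eta]$, $b>0$, $y\in\mathbb R^2$ and $d\in\mathbb R_{\ge0}^2$. Suppose*
$$|r-\sigma|\le\frac{\theta\eta}{4m},\qquad\|d\|\le\frac{b\theta\eta m}8.$$
*At each position $h$ of a $(\theta,m)$-walk, let the agent have the option of stopping with payoff*
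$$y-\mu(h)d-b\,\xi(h)v_\sigma,$$
*and require it to stop when the walk ends. Then every $r$-fixed policy stops at the start and has payoff $y-d$.*

*Proof.* Put $\delta=\theta/m$. We show by backward induction that the agent stops at every position.

For either principal, one toss increases the expectation of $z^2$ by at most $1+2\delta|z|\le2$. It therefore decreases the expectation of $\mu$ by at most $3/m^2$. The principals' respective expectations of the next term $-b\xi v_\sigma$ form the vector $-b\delta(1-\sigma,\sigma)$. By (6), tossing once and then stopping is worth at most
$$\langle y-\mu(h)d\rangle_r+\frac{3\|d\|}{m^2}-b\delta\eta\ \le\ \langle y-\mu(h)d\rangle_r-\frac58b\delta\eta.$$
Stopping now is worth at least $\langle y-\mu(h)d\rangle_r-\frac14b\delta\eta$, which is larger. ∎

To apply this at all weights at once, we would like to offer one stopping option for each $\sigma$. The difficulty is that an agent with weight $r$ would choose a $\sigma$ some distance away, for which the term $-b\xi v_\sigma$ is profitable. We need a way to penalize that choice.

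Assume $\eta<1/2$. Cut $(\eta,1-\eta)$ at finitely many points into open intervals of length at most $2\lambda$, called *cells*. We name each cell by its midpoint. A weight is *regular* if it belongs to a cell.

**Definition (Filters).** A *filter of strength $\gamma\in(0,1]$* for the cell $\rho$ is a tree with leaves in $[-5,5]^2$ such that, for every regular $r$ and every $r$-fixed policy $\pi$:

- if $r$ is in cell $\rho$, then $u(\pi)=0$;
- otherwise, $\langle u(\pi)\rangle_r\le(r-\rho)^2-\gamma^2$.

A filter also has every smaller strength. The next lemma uses weak filters to make a walk unravel at all regular weights outside one cell. The resulting tree can serve as a stronger filter.

**Lemma 4 (Amplification Lemma).** *Suppose every cell $\sigma$ has a filter $F_\sigma$ of strength $\gamma$. Let $\theta,m$ be walk parameters and let $d\in\mathbb R^2_{\ge0}$, with*
$$\lambda\le\min\Big\{\frac\gamma4,\frac{\theta\eta}{4m}\Big\},\qquad\|d\|\le\frac{\gamma\theta\eta m}{16}.$$
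*Then each cell $\rho$ has a tree $H_\rho$ such that, for every regular $r$ and every $r$-fixed policy $\pi$:*

- *if $r$ is in cell $\rho$, then $u(\pi)=0$;*
- *otherwise, $\langle u(\pi)\rangle_r\le(r-\rho)^2-\langle d\rangle_r$.*

*Every leaf of $H_\rho$ is within distance $4$ of the segment from $0$ to $-d$. Its height and discord exceed the maxima for the $F_\sigma$ by at most $2m^2+1$ and $3\theta$, respectively.*

*Proof.* Put $b=\gamma/2$ and
$$g_\sigma=\big((1-\rho)^2-(1-\sigma)^2,\ \rho^2-\sigma^2\big).$$
Then $\|g_\sigma\|\le1$ and $\langle g_\sigma\rangle_r=(r-\rho)^2-(r-\sigma)^2$.

Run a $(\theta,m)$-walk. At every position $h$, offer for each $\sigma\ne\rho$ an *exit* into the tree
$$x_\sigma(h)+\tfrac12F_\sigma,\qquad\text{where } x_\sigma(h)=g_\sigma-\mu(h)d-b\,\xi(h)v_\sigma.$$
At the ends of the walk, also offer exit $\rho$, which leads into $\frac12F_\rho$. The bounds on height and discord are immediate, and the bound on leaves follows from $1+\frac12+\frac52=4$.

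Fix a regular $r$ and put $B(h)=(r-\rho)^2-\mu(h)\langle d\rangle_r$. If $r$ is outside cell $\sigma$, then exit $\sigma$ is worth at most
$$B(h)-(r-\sigma)^2+b|r-\sigma|+\frac{(r-\sigma)^2-\gamma^2}2\ \le\ B(h)-\frac38\gamma^2.\tag{7}$$
Here we used $b|x|-x^2/2\le b^2/2$. The bound also covers exit $\rho$ where it is offered, since there $\mu=0$ and $g_\rho=0$.

Suppose $r$ is in cell $\rho$. Then $B(h)\le\lambda^2\le\gamma^2/16$, so by (7) every exit other than $\rho$ has negative worth. By backward induction, the agent completes the walk and takes exit $\rho$, with payoff $0$.

Suppose instead that $r$ is in a cell $\sigma\ne\rho$. Exit $\sigma$ then has payoff exactly $x_\sigma(h)$, which is worth at least
$$B(h)-\lambda^2-b\lambda\ge B(h)-\frac3{16}\gamma^2.$$
By (7), it is strictly better than every other exit. The agent therefore faces the problem of Lemma 3 with $y=g_\sigma$. Its payoff is $g_\sigma-d$, which satisfies the required bound. ∎

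**Lemma 5 (Filter Lemma).** *Let $m=2^k$ and $0<\theta\le1/2$, with $\theta\eta m\ge256$ and $\lambda\le1/(4m^2)$. Then every cell has a filter of strength $1$, height at most $m^2$, and discord at most $6\theta$.*

*Proof.* We first construct a filter of strength $\gamma=\theta\eta$ for a cell $(\rho_-,\rho_+)$ with midpoint $\rho$. Toss a $\theta$-coin. After $+1$, offer the leaves $0$ and $-4\gamma v_{\rho_-}$. After $-1$, offer $0$ and $4\gamma v_{\rho_+}$.

An agent whose weight is in the cell always chooses $0$. If $r>\rho_+$, it chooses the nonzero leaf exactly after $-1$. By (6), the tree is then worth
$$2\gamma\Big[r-\rho_+-\theta\big(r(1-\rho_+)+(1-r)\rho_+\big)\Big]\le2\gamma|r-\rho|-2\gamma^2\le(r-\rho)^2-\gamma^2.$$
The case $r<\rho_-$ is symmetric.

Put $\gamma_i=4^{1-i}$. Since $\theta\eta\ge m^{-2}$, we have filters of strength $\gamma_{k+1}$. For $i=k,k-1,\dots,1$, apply Lemma 4 to the filters of strength $\gamma_{i+1}$, with walk parameters $(2^{-i}\theta,2^{-i}m)$ and $d=\gamma_i^2\mathbf 1$.

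The conditions on $\lambda$ hold because $\gamma_{i+1}\ge m^{-2}$ and $\theta\eta\ge1/m$. The condition on $d$ reads
$$16^{1-i}\le16^{-i}\,\theta\eta m/16,$$
which is our hypothesis. The new leaves lie in $[-5,5]^2$, so we obtain filters of strength $\gamma_i$.

At the end, the strength is $\gamma_1=1$. The discord is at most $3\theta+3\theta\sum_i2^{-i}\le6\theta$, and the height is at most
$$2+\sum_{i=1}^k(2\cdot4^{k-i}+1)\le\tfrac23m^2+k+2\le m^2.\qquad∎$$

One more device lets a difference in beliefs stand in for a difference in utilities.

**Lemma 6 (Splitting Lemma).** *Let $0<\theta\le1/2$. Suppose a leaf $x\in[\eta/8,1-\eta/8]^2$ satisfies $|x^1-x^2|\le\tau+\eta\theta/8$. It can be replaced, without changing its payoff, by a $\theta$-coin whose leaves lie in $[0,1]^2$ and have coordinates differing by at most $\tau$.*

*Proof.* Choose $|\beta|\le\eta/16$ with $|x^1-x^2-2\beta\theta|\le\tau$. After outcome $\xi$, use the leaf $(x^1+\beta(\xi-\theta),\ x^2+\beta(\xi+\theta))$. ∎

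### 3.5 Characterizing the payoffs of fixed priorities

**Theorem 7 (Fixed-priority threshold theorem).** *Put $\Lambda=\varepsilon(\varepsilon+\tau)\sqrt n$.*

1. *For every $(\varepsilon,\tau)$-close pair with horizon $n$, every $r$-fixed policy has regret at most $2\Lambda$. For $n\ge4096$, there is such a pair in which every $\frac12$-fixed policy has regret at least $c\min\{1,\Lambda\}$, where $c>0$ is an absolute constant.*

2. *Let $0<\eta<1/2$ and $\Lambda\ge10^6/\eta^2$. Let $f:[0,1]\to[0,1]^2$ be any continuous function with $|f^1-f^2|\le\tau$. Then there is an $(\varepsilon,\tau)$-close pair with horizon $n$ in which*
$$\|u(\pi)-f(r)\|\le\eta$$
*for every $r\in(\eta,1-\eta)$ and every $r$-fixed policy $\pi$.*

In words, fixed priorities are nearly Pareto-optimal when $\Lambda$ is small, and can produce any pattern of payoffs when $\Lambda$ is large. Taking $\tau=1$ and $f(r)=(1-r,r)$ gives a problem in which each principal would bargain to give weight away. Taking $\tau=0$ shows that identical goals do not remove the phenomenon.

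*N.B.: The horizon required in part 2 does not depend on $f$. The numbers of states and actions may depend on all the data.*

*Proof.* Put $\theta=\varepsilon/12$. For both constructions, let $m$ be the largest power of two with $4m^2\le n$, so that $m>\sqrt n/4$.

*Part 1.* The upper bound is Lemma 2. For the lower bound, apply Lemma 3 with $\eta=\sigma=r=\frac12$ and
$$y=\tfrac12\mathbf 1,\qquad b=\frac{\theta+\tau}{16},\qquad d=d_0\mathbf 1,\qquad d_0=\min\Big\{\frac{b\theta m}{16},\frac14\Big\}.$$
A $\frac12$-fixed policy is worth $\frac12-d_0$. Completing the walk is worth
$$\tfrac12-\tfrac b4(\mathbb E^1\xi-\mathbb E^2\xi)\ge\tfrac12-b\theta,$$
where $\xi$ is the last outcome and we used (1). Since $m\ge32$ and $b\theta\le1/8$, we have $b\theta\le d_0/2$. The regret is thus at least $d_0/2\ge c\min\{1,\Lambda\}$.

Lemma 6 applies to every leaf. It yields an $(\varepsilon,\tau)$-close pair, with discord at most $6\theta$ and height at most $2m^2+2\le n$.

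*Part 2.* Put $K=\eta(\theta+\tau)/64\le\eta/32$. The hypothesis gives
$$\theta(\theta+\tau)\eta^2m\ge10^6/576>1024.$$
Hence $1/K\le\theta\eta m/16$, and in particular $\theta\eta m\ge256$.

Choose cells with $\lambda\le1/(4m^2)$, small enough that $f$ varies by at most $\eta/4$ on each. Lemma 5 supplies filters of strength 1. For each cell $\rho$, define
$$y_\rho=(1-\eta)f(\rho)+\frac\eta2\mathbf 1,\qquad d_\rho=\frac1K\Big(y_\rho-\frac\eta4\mathbf 1\Big).$$
Then $d_\rho\ge0$ and $\|d_\rho\|\le1/K$. Let $H_\rho$ be the tree given by Lemma 4 with $\gamma=1$, walk parameters $(\theta,m)$ and $d=d_\rho$. Let the agent choose among the trees $y_\rho+KH_\rho$.

Suppose $r$ is in cell $\rho$. Option $\rho$ has payoff $y_\rho$, which is worth at least $\eta/2$. Any other option $\sigma$ is worth at most
$$\langle y_\sigma\rangle_r+K-K\langle d_\sigma\rangle_r=\eta/4+K<\eta/2.$$
The agent therefore obtains $y_\rho$, which is within $3\eta/4$ of $f(r)$.

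Each leaf $x$ is within $4K\le\eta/8$ of a segment from $\frac\eta4\mathbf 1$ to some $y_\sigma$. Thus $x\in[\eta/8,1-\eta/8]^2$ and
$$|x^1-x^2|\le(1-\eta)\tau+8K\le\tau+\eta\theta/8.$$
Apply Lemma 6 to every leaf.

It remains to handle the cut points. Carry out the construction $M=\lceil4/\eta\rceil$ times, using pairwise disjoint sets of cut points. Begin with a chance node that both principals regard as uniform over the $M$ trees. Each $r\in(\eta,1-\eta)$ is regular for all but at most one tree, so the error is at most $3\eta/4+1/M\le\eta$.

The final discord is at most $6\theta+3\theta+3\theta=\varepsilon$. The height is at most $m^2+(2m^2+1)+3\le n$. ∎

One might hope to repair fixed priorities by choosing the weight after seeing the problem, or by choosing it at random. A fair coin between $r=0$ and $r=1$ always gives each principal at least half of their best payoff. No larger fraction can be guaranteed.

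**Corollary 8 (No fixed weighting beats a coin toss).** *Let $0<\eta<1/4$ and $\varepsilon\sqrt n\ge4\cdot10^6/\eta^2$. There is an $(\varepsilon,1)$-close pair with horizon $n+1$ in which some policy gives both principals at least $1-3\eta$, but every $r$-fixed policy, for every $r\in[0,1]$, has $u^1+u^2=1$.*

*Proof.* Apply Theorem 7 with tolerance $\eta/2$ to a function with $f=0$ on $[\eta,1-\eta]$ and $f(3\eta/4)=\mathbf 1$. Multiply all utilities by $1-2\eta$. Some policy then gives both principals at least $(1-2\eta)(1-\eta/2)\ge1-3\eta$.

Prepend a choice among this tree and the leaves $(1,0)$ and $(0,1)$. For $r\in[\eta,1-\eta]$, the tree is worth at most $\eta/2$ to an $r$-fixed agent, and the better leaf is worth at least $1/2$. For other $r$, the tree is worth at most $1-2\eta$, and the better leaf is worth more than $1-\eta$. So the agent always chooses a leaf. ∎

### 3.6 Characterizing the stable reweighting rules

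Let $\ell_i$ be the log-ratio of Alice's and Bob's conditional probabilities for observation $o_i$, given the preceding observations and actions. For a close pair, $|\ell_i|\le2\varepsilon\le2$.

**Definition (Reweighting rules).** Let $\varphi:[-2,2]\to\mathbb R$ be twice continuously differentiable, with $\varphi(0)=0$. For $r\in(0,1)$, a *$(\varphi,r)$-policy* satisfies (2) at each $h_i$ with $r$ replaced by the weight $r_i$ defined by
$$\log\frac{r_i}{1-r_i}=\log\frac r{1-r}+\sum_{t\le i}\varphi(\ell_t).$$

Critch and Russell's rule is $\varphi(x)=x$, and fixed priorities are $\varphi=0$. Raising the likelihoods to a power $p$ gives $\varphi(x)=px$.

**Theorem 9 (First-order dichotomy).**

1. *If $\varphi'(0)=1$, every $(\varphi,r)$-policy for an $(\varepsilon,1)$-close pair has regret at most $2\varepsilon^2\max|\varphi''|$ at weight $r$, whatever the horizon.*

2. *If $\varphi'(0)\ne1$, then for each $\eta\in(0,1/2)$ there is a constant $C(\varphi,\eta)$ with the following property. Whenever $\varepsilon\sqrt n\ge C(\varphi,\eta)$ and $f:[0,1]\to[0,1]^2$ is continuous, some $(\varepsilon,1)$-close pair with horizon $n$ satisfies $\|u(\pi)-f(r)\|\le\eta$ for every $r\in(\eta,1-\eta)$ and every $(\varphi,r)$-policy $\pi$.*

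The proof is in the appendix.

## 4 Conclusion

The likelihood factors in the Pareto-optimal control theorem can be indispensable even when they barely move the weights. Harsanyi's rule is stable under small differences in priors when $\varepsilon(\varepsilon+\tau)\sqrt n$ is small. When that quantity is large, its payoffs can be essentially arbitrary.

### 4.1 Implications for contract design

A contract that gives each party a permanent share of influence over a trustee need not give them a corresponding share of the benefits. This remains so when the parties' forecasts are almost indistinguishable and the trustee foresees its own future decisions perfectly.

### 4.2 Implications for shareable AI systems

Following half of Critch and Russell's prescription can be much worse than following none of it. An agent that evaluates both utilities in Alice's model has regret at most $\varepsilon$, by (1). An agent that consults both models but fixes the weights has no comparable guarantee.

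Theorem 9 also separates two ways of moderating shifts in priority. Softly capping each shift, as with $\varphi=\tanh$, costs $O(\varepsilon^2)$ at every horizon. Scaling each shift by $0.99$ can cost almost everything.

### 4.3 Future work

We have not optimized the constants, and our constructions use many actions and history-dependent utilities. It remains to determine which payoff curves arise in stationary problems with a bounded number of states, and how the threshold depends on the number of principals.

## 5 Appendix

**Proof of Theorem 9, part 1.** Use the notation of Section 3.3, so that $\log L_i=\sum_{t\le i}\ell_t$ for $i\le n$. Put $\zeta_t=\varphi(\ell_t)-\ell_t$ and
$$A_i^1=\sum_{t\le i}\max\{-\zeta_t,0\},\qquad A_i^2=\sum_{t\le i}\max\{\zeta_t,0\},$$
with $A^j_{n+1}=A^j_n$. Define
$$Y_i=rL_ie^{-A_i^1}V_i^1+(1-r)e^{-A_i^2}V_i^2.$$
For $i\le n$, the two coefficients are in the ratio $r_i:(1-r_i)$. The definition of the policy and (3) therefore give
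$$Y_i\ge\mathbb E^2\big[rL_{i+1}e^{-A_i^1}V^1_{i+1}+(1-r)e^{-A_i^2}V^2_{i+1}\mid\mathcal F_i\big]\ge\mathbb E^2[Y_{i+1}\mid\mathcal F_i].$$
The second inequality holds because the $A^j$ are nondecreasing and the $V^j$ are nonnegative. Since $Y_0=\langle u(\pi)\rangle_r$ and $e^{-A}U\ge U-A$ for $U\in[0,1]$, the regret is at most
$$\max_j\mathbb E^j\sum_t|\zeta_t|\le\tfrac12\max|\varphi''|\cdot\max_j\mathbb E^j\sum_t\ell_t^2.$$

Let $\psi(x)=e^{-x}-1+x$. Then $\psi(x)\ge x^2/4$ on $[-2,2]$ and $\psi(x)\le x^2$ on $[-1,1]$. Since $\mathbb E^1[e^{-\ell_t}]=\mathbb E^1[1/L_n]=1$,
$$\frac14\mathbb E^1\sum_t\ell_t^2\le\mathbb E^1\sum_t\psi(\ell_t)=\mathbb E^1\log L_n=\mathbb E^1\psi(\log L_n)\le\varepsilon^2.$$
Exchanging the principals gives the same bound under $\mathbb P^2$. ∎

**Proof of Theorem 9, part 2.** We alter the coins so that a reweighting agent behaves as a fixed-weight agent did before. Constants in $O(\cdot)$ depend only on $\varphi$.

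The function $\chi(x)=x-\varphi(x)$ has $\chi'(0)\ne0$, so it has a twice continuously differentiable inverse near $0$. Put $\tilde\varepsilon=c_0\varepsilon$, where $c_0=c_0(\varphi,\eta)$ will be small. Let $\tilde T$ be the tree constructed in Theorem 7 for $f$, with parameters $(\tilde\varepsilon,1)$ and tolerance $\eta/2$. It exists provided $C\ge4\cdot10^6/(c_0\eta^2)$.

Replace each $\delta$-coin by a coin whose outcomes have log-likelihood ratios
$$\ell_\pm=\chi^{-1}\Big(\pm\log\frac{1+\delta}{1-\delta}\Big)=\pm\frac{2\delta}{\chi'(0)}+O(\delta^2).$$
These numbers have opposite signs, so such a coin exists. Bob's probability of $+1$ is
$$q=\frac{1-e^{\ell_-}}{e^{\ell_+}-e^{\ell_-}},$$
and Alice's is $qe^{\ell_+}$. Both are $\frac12+O(\delta)$.

For a node $h$, let $R^j(h)$ be principal $j$'s old probability of the chance outcomes leading to $h$, divided by the new probability. One coin contributes $\kappa_j\xi+O(\delta^2)$ to $\log R^j$, where $\kappa_j=O(\delta)$ is the same for all $\delta$-coins. Any initial segment of a $(\theta',m')$-walk has $|z|\le m'$ and at most $m'^2$ tosses, so it contributes $O(\theta')$.

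A path in $\tilde T$ meets at most one walk at each level of the construction, and at most two other coins. Their parameters sum to $O(\tilde\varepsilon)$. Hence $R^j=e^{O(\tilde\varepsilon)}$ everywhere, and the new tree has discord $O(\tilde\varepsilon)$.

Let $R_*$ be the maximum of $R^j$ over both principals and all leaves. Give each leaf the new utilities $U^j=\tilde U^jR^j/R_*\in[0,1]$. For every policy and every history $h$,
$$Q^j_\pi(\alpha;h)=\frac{R^j(h)}{R_*}\tilde Q^j_\pi(\alpha;h),\qquad u(\pi)=\frac{\tilde u(\pi)}{R_*}.$$
By the choice of the new coins,
$$\log\frac{R^1(h_i)}{R^2(h_i)}=\sum_{t\le i}\big(\chi(\ell_t)-\ell_t\big)=-\sum_{t\le i}\varphi(\ell_t).$$
It follows that $\langle Q_\pi(\alpha;h_i)\rangle_{r_i}$ is a positive multiple of $\langle\tilde Q_\pi(\alpha;h_i)\rangle_r$, with a factor independent of $\alpha$. The $(\varphi,r)$-policies of the new tree are therefore exactly the $r$-fixed policies of $\tilde T$.

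Their payoffs change by $O(\tilde\varepsilon)$. Choosing $c_0$ small enough makes this change at most $\eta/2$ and the discord at most $\varepsilon$. ∎

## References

- Aumann, R. J., and Maschler, M. (1995). *Repeated Games with Incomplete Information*. MIT Press.
- Critch, A., and Russell, S. (2017). Servant of many masters: Shifting priorities in Pareto-optimal sequential decision-making. arXiv:1711.00363.
- Debreu, G. (1974). Excess demand functions. *Journal of Mathematical Economics* 1.
- Desai, N., Critch, A., and Russell, S. (2018). Negotiable reinforcement learning for Pareto optimal sequential decision-making. *NeurIPS*.
- Gilboa, I., Samet, D., and Schmeidler, D. (2004). Utilitarian aggregation of beliefs and tastes. *Journal of Political Economy* 112.
- Gravin, N., Immorlica, N., Lucier, B., and Pountourakis, E. (2016). Procrastination with variable present bias. arXiv:1606.03062.
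- Harsanyi, J. C. (1955). Cardinal welfare, individualistic ethics, and interpersonal comparisons of utility. *Journal of Political Economy* 63.
- Hylland, A., and Zeckhauser, R. (1979). The impossibility of Bayesian group decision making with separate aggregation of beliefs and values. *Econometrica* 47.
- Kleinberg, J., Oren, S., and Raghavan, M. (2016). Planning problems for sophisticated agents with present bias. arXiv:1603.08177.
- Mongin, P. (1995). Consistent Bayesian aggregation. *Journal of Economic Theory* 66.
- O'Donoghue, T., and Rabin, M. (1999). Doing it now or later. *American Economic Review* 89.
- Pivato, M., and Tchouante, É. F. (2024). Bayesian social aggregation with almost-objective uncertainty. *Theoretical Economics* 19.
- Raiffa, H. (1968). *Decision Analysis*. Addison-Wesley.
- Savage, L. J. (1971). Elicitation of personal probabilities and expectations. *Journal of the American Statistical Association* 66.
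- Strotz, R. H. (1955). Myopia and inconsistency in dynamic utility maximization. *Review of Economic Studies* 23.
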